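# Using Sketches to Test and Estimate Associations among Categorical Attributes: Optimal Sizes up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

*A separate sketch of each attribute can tell us whether several attributes are associated. How large must the sketches be? We answer this question up to polylogarithmic factors for any fixed number of categorical attributes. We assume known margins, shared randomness, and a sufficiently large collection of independent documents. One formula gives the whole trade-off among sketch sizes, numbers of values and accuracy. Sampling from the postings attains it, and the lower bound holds for arbitrary sketches. For a $q_1\times q_2$ table with $q_1\ge q_2$, the size at fixed small accuracy is $q_1^{1/2}+q_1^{1/3}q_2^{2/3}$.*

*We also classify summary statistics. Take $m$ attributes with $q$ values each, and tables whose cells are at most twice their values under independence. An analytic divergence of degree $d\ge2$ needs sketches of size $q^{m-m/\min(d,m)}$, at fixed small accuracy and up to the same factors. Sampling documents is optimal in this sense exactly when $d\le m$.*

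## 1 Introduction

Li and Church (2005) showed how to estimate word associations from a small sketch of each word. They compared sampling over documents with sampling over postings, used the known margins, and computed test statistics from the resulting tables. Their work leaves a basic question. Is either kind of sampling the best use of the memory, or could an entirely different sketch do much better?

The question is most interesting when the contingency table is large. A word is either present or absent, but an attribute such as site, author or language has many values, each with its own postings. We will see that the answer depends on the shape of the table and on the statistic.

### 1.1 An Application: Sites and Languages

Suppose a query optimizer wants to know whether it may treat "site" ($q^4$ values) and "language" ($q$ values) as independent. A document sample needs about $q^{5/2}$ documents. A better plan takes a larger pool of documents and stores less about it. The site sketch lists only the documents whose site is repeated in the pool. The language sketch stores the postings of a few random languages. About $q^2$ entries suffice, and no sketch of any kind does substantially better.

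### 1.2 Sketching and Testing

There are $m\ge2$ attributes, with $m$ fixed. Attribute $i$ has $q_i\ge2$ values, and $Q=\prod_iq_i$. The collection consists of $D$ documents drawn independently from an unknown table $p=(p_c)$ with $Q$ cells. The margins $p_1,\dots,p_m$ are known, and $p^0$ is their product.

A *sketch* of attribute $i$ is any string of $k_i\ge1$ bits computed from column $i$ and shared random bits. It may be designed for the given margins and parameters. The estimator sees only the $m$ sketches and the random bits. An *$\varepsilon$-test* accepts when $p=p^0$ and rejects when $\frac12\|p-p^0\|_1\ge\varepsilon$, each with probability at least $2/3$. It must be available for every choice of margins.

Put $L=\log(DQ/\varepsilon)$. We write $x\lesssim y$ for $x\le CL^Cy$, and $x\asymp y$ when this holds in both directions. Constants $C$ depend only on $m$ and on parameters declared fixed.

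Define

$$\lambda_i(n)=\min\Big\{1,\ \max\Big(\frac{k_i}{n},\frac{k_iq_i}{n^2}\Big)\Big\},\qquad G(n)=n^2\prod_{i=1}^m\lambda_i(n),\qquad \Lambda=\max_{1\le n\le\min_ik_iq_i}G(n).\tag{1}$$

Here the real number $n$ is the size of a pool, and $\lambda_i$ is the fraction of its coinciding pairs that attribute $i$ can afford to report.

**Theorem 1.** *Let $0<\varepsilon\le1/160$.*

*(a) If $\Lambda\ge Q/\varepsilon^4$ and $D\ge CQ/\varepsilon^3$, there is an $\varepsilon$-test whose $i$th sketch has $\lesssim k_i$ bits.*

*(b) If there is an $\varepsilon$-test with sketches of $k_1,\dots,k_m$ bits, then $\Lambda\gtrsim Q/\varepsilon^4$.*

The two parts match. Multiplying all $k_i$ by $\gamma\ge1$ multiplies $\Lambda$ by at least $\gamma$, as one sees by replacing $n$ with $\sqrt\gamma\,n$.

**Corollary.** *Let $\varepsilon\le1/160$ and $D\ge CQ/\varepsilon^3$, and let $k^*$ be the least common sketch size of an $\varepsilon$-test. If all $q_i=q$, then $k^*\asymp q^{m/2}/\varepsilon^2$. If $m=2$ and $q_1\ge q_2$, then*

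$$k^*\asymp\frac{\sqrt{q_1}}{\varepsilon^2}+\min\Big\{\frac{\sqrt{q_1q_2}}{\varepsilon^2},\ \frac{q_1^{1/3}q_2^{2/3}}{\varepsilon^{8/3}}\Big\}.\tag{2}$$

### 1.3 Summary Statistics

For a cell with $p^0_c>0$, the *lift* is $u_c=p_c/p^0_c$. Many measures of association have the form

$$\Phi(p)=\sum_cp^0_c\,\varphi(u_c).$$

Pearson's $\chi^2$ corresponds to $\varphi(u)=(u-1)^2$, the likelihood ratio $G^2$ to $u\log u$, and the Freeman–Tukey statistic to $(\sqrt u-1)^2$. Let $d$ be the degree of $\varphi$, with $d=\infty$ when $\varphi$ is not a polynomial.

**Theorem 2.** *Fix $\varphi$, continuous on $[0,2]$ and real-analytic on $(0,2)$, of degree $d\ge2$. Fix a sufficiently small $\varepsilon>0$. Let all $q_i=q$ and $D\ge Cq^m$. Let $k^*$ be the least common sketch size that estimates $\Phi$ within $\varepsilon$, with probability $2/3$, on all tables with lifts at most $2$. Then*

$$k^*\asymp q^{\,m-m/\min(d,m)}.$$

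**Table 1.** Costs at fixed small $\varepsilon$, under the assumptions above, ignoring logarithms.

| Task | Sampling documents | Best sketch |
|---|---|---|
| Test, $q_1\times q_2$, $q_1\ge q_2$ | $(q_1q_2)^{1/2}$ | $q_1^{1/2}+q_1^{1/3}q_2^{2/3}$ |
| Test, all $q_i=q$ | $q^{m/2}$ | $q^{m/2}$ |
| Estimate, $d\le m$ | $q^{m-m/d}$ | $q^{m-m/d}$ |
| Estimate, $d>m$ | at least $q^{m-m/(m+1)}$ | $q^{m-1}$ |

Section 3 constructs the test. Sections 4 and 5 derive one inequality that holds for all sketches. Sections 6 and 7 apply it to testing and to estimation.

## 2 Earlier Sketches and Tests

The Li–Church sketch keeps the front of each postings list under a common random ordering of the documents. Cutting several sketches at the same point gives a sample contingency table. Pagh, Stöckel and Woodruff (2014) proved nearly tight space bounds for a single intersection count. For categorical attributes, Indyk and McGregor (2008) studied dependence between columns that arrive separately in a stream. Santos, Korn and Freire (2024) built sketches that recover a sample of rows, to which a mutual information estimator is applied.

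With known margins, testing from sampled documents takes $\Theta(\sqrt Q/\varepsilon^2)$ documents (Paninski, 2008; Goldreich, 2016; Diakonikolas et al., 2019).

The closest work is by Andoni, Malkin and Shekel Nosatzki (2019). With enough documents, two parties holding the columns of a $q\times q$ table can test independence at fixed accuracy with about $\sqrt q$ bits. They showed that this is optimal for a single message. The receiver of that message still has its whole column, however. When both columns are sketched, these results leave the size between $\sqrt q$ and $q$. Theorem 1 shows that it is $q$.

Some of our steps are borrowed. The test combines Goldreich's (2016) reduction to uniform margins, the idea of Andoni et al. of restricting to a few values, and Levin's (1987) allocation of work across scales. Section 7 follows a random document, as Alon, Matias and Szegedy (1999) do in a stream. The hard tables follow Paninski (2008) and the moment matching of Valiant (2011). Our interpolation resembles that of Raz and Tal (2019), and Hadar et al. (2019) also removed a background correlation by shared randomness.

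The main new step is the spectral bound of Section 4. Its combinatorial part is an operator analogue of the Loomis–Whitney inequality. See Berta, Sutter and Walter (2023) for related inequalities.

## 3 Generalizing Sketches, from Words to Attributes

This section proves Theorem 1(a).

### 3.1 Using the Margins

Each attribute first makes its own margin uniform, processing its entries independently.

With probability $1/2$, replace the value by a uniform one. The new margin $p_i'$ is at least $1/(2q_i)$ everywhere. Take $4q_i$ tokens, give $n_x=\lfloor4q_ip_i'(x)\rfloor$ of them to value $x$, and call the rest spare. Send $x$ to a random token of its own with probability $n_x/(4q_ip'_i(x))\ge1/2$, and otherwise to a random spare token.

The output is uniform. As linear maps, the two steps have left inverses of $\ell_1$ norm at most $3$ and $2$. Thus $p^0$ becomes the uniform table, and distances shrink by at most $6^m$. Now $\Lambda$ is nondecreasing in each $q_i$, and we may multiply the $k_i$ by a constant. So we may assume that the margins are uniform and still $\Lambda\ge Q/\varepsilon^4$.

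### 3.2 Repeats and Postings

Let $n$ be the smallest number in the range of (1) with $G(n)\ge Q/\varepsilon^4$, and write $\lambda_i=\lambda_i(n)$. Since $G(1)=1$, continuity gives $G(n)=Q/\varepsilon^4$. Since $1/q_i\le\lambda_i\le1$, we have $\sqrt Q\le n\varepsilon^2\le Q$.

Call attribute $i$ *complete* if $\lambda_i=1$. In that case $\min(n,n^2/q_i)\le k_i$.

Otherwise call it *partial*. In that case $n>q_i$, and hence $\lambda_i=k_i/n$. Indeed, if $n\le q_i$, then $y^2\lambda_i(y)$ is constant for $y$ just below $n$. The other factors of $G$ are nonincreasing, so $n$ would not be minimal.

Each partial attribute chooses $\lceil\lambda_iq_i\rceil$ of its values at random, and each complete attribute chooses all its values. These choices define a *box* of $S\ge Q\prod_i\lambda_i$ cells.

For $\delta\in[\varepsilon/4,1]$, take a fresh pool of $n_\delta=\lceil Cn\varepsilon^2/\delta^2\rceil$ documents.

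- A partial attribute stores the postings of its chosen values in the pool.
- A complete attribute stores the ID and value of each document whose value is repeated in the pool.

In both cases the expected number of entries is $O(k_i\varepsilon^2/\delta^2)$. For a complete attribute, this is because the expectation is at most $\min(n_\delta,n_\delta^2/q_i)$.

The sketches determine which pool documents fall in the box, and which pairs of them share a cell.

### 3.3 The Test

Let $N$ be the number of pool documents in the box. Under independence its mean is $N_0=n_\delta S/Q$. Since $n^2S/Q^2\ge G(n)/Q=\varepsilon^{-4}$, we have $N_0\ge C\sqrt S/\delta^2$.

We use the following result of Diakonikolas et al. (2019). With $C\sqrt S/\delta^2$ samples from a distribution on $S$ points, the number of equal pairs distinguishes the uniform distribution from those at total variation distance at least $\delta/2$, with error at most $1/4$.

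Reject if $|N-N_0|>\delta N_0/4$, or if this collision test rejects the documents in the box. For large $C$, Chebyshev's inequality shows that we reject the uniform table with probability at most $0.3$.

For the alternative, put

$$Y=\frac1S\sum_{c\in\text{box}}(1-Qp_c)_+\in[0,1],\qquad \mu=\frac QS\,p(\text{box}).$$

Suppose $Y\ge\delta$. If $|\mu-1|>\delta/2$, the first condition rejects except with probability $O(1/(\delta^2N_0))$. Otherwise $p$ conditioned on the box is at distance at least $Y-|\mu-1|\ge\delta/2$ from uniform. Either way we reject with probability at least $0.7$. A majority vote over $O(\log(1/\varepsilon))$ fresh pools, with the same box, reduces both errors to $\varepsilon^3/C$.

Each cell lies in the box with probability $S/Q$. Hence $\mathrm EY=\frac12\|p-p^0\|_1\ge\varepsilon$. Letting $\delta$ range over the powers of two in $[\varepsilon/4,1]$, we get

$$\varepsilon\le\varepsilon/2+\sum_\delta2\delta\,\Pr(Y\ge\delta).$$

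So some $\delta$ has $\Pr(Y\ge\delta)=\Omega\big(\varepsilon/(\delta\log(1/\varepsilon))\big)$.

For each $\delta$, use $\lceil C(\delta/\varepsilon)\log(1/\varepsilon)\rceil$ independent boxes, and reject if any vote rejects. The error is at most $0.1$. Attribute $i$ stores $\lesssim\sum_\delta(\varepsilon/\delta)k_i\lesssim k_i$ entries in expectation, each of $O(L)$ bits. Truncating each sketch at $100m$ times its expected size adds at most $0.01$ to the error. The test uses $O(n\log^2(1/\varepsilon))=O(Q/\varepsilon^3)$ documents. This proves Theorem 1(a). ∎

## 4 What Can k Bits Say about One Column?

We now turn to arbitrary sketches. In the hard tables, association is visible only through groups of $t$ documents that nearly agree on every attribute. We therefore bound how well $k$ bits can predict such agreements in one column. The order $t$ is fixed.

### 4.1 Notation

Divide the values into $b$ groups, all of size two or all of size three. Give the values in each group the *signs* $(1,-1)$ or $(1,-\frac12,-\frac12)$, respectively. Write $g(x)$ and $\sigma(x)$ for the group and sign of $x$.

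Let $R_1,\dots,R_t$ be disjoint nonempty sets of documents whose values $X_j$ are independent and uniform. Put

$$\xi_j(g)=\sqrt b\,\sigma(X_j)\,\mathbf 1[g(X_j)=g],\qquad \Psi_g=\bigotimes_{l=1}^t\big(\xi_j(g)\big)_{j\in R_l}\in H:=\bigotimes_{l=1}^t\mathbb R^{R_l}.$$

Then $\mathrm E\,\xi_j(g)=0$, $\mathrm E\,\xi_j(g)^2\le1$, and $\xi_j(g)\xi_j(g')=0$ for $g\ne g'$.

For a random vector $Z$ determined by the column, define

$$\|Z\|_{(k)}^2=\max_M\ \mathrm E\,\big\|\mathrm E[Z\mid M]\big\|^2,$$

where $M$ ranges over functions of the column with at most $2^k$ values. This seminorm is at most the $L^2$ norm. By Jensen's inequality, we may bound its square by fixing part of the column and averaging over that part.

We study $Z=\sum_gA_g\Psi_g$, where the $A_g$ are linear maps from $H$ to a Euclidean space. Their ranges span at most $bD^t$ dimensions, so we may assume the target is no larger. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

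### 4.2 Splitting an Operator

For $r\ge1$, call $A$ *$r$-small* if $\|A\|\le1$ and $\|A\|_F^2\le r$. Its *slices* in direction $l$ are the maps $A^j$, $j\in R_l$, obtained by fixing the $l$th tensor factor to be the basis vector $e_j$. Call an $r$-small map *$(l,\tau)$-thin* if

$$\Big\|\sum_{j\in R_l}(A^j)^{\mathrm T}A^j\Big\|\le\tau,\qquad \|A^j\|_F^2\le2r/\tau\quad\text{for all }j\in R_l.$$

**Lemma 1.** *Every $r$-small map is a sum of $\lesssim1$ maps, each $r$-small and $(l,\tau)$-thin for some $l$ and some power of two $\tau$ with $1\le\tau\le\min(8r^{1/t},2D)$.*

*Proof.* Let $P=A^{\mathrm T}A$ and $r'=\operatorname{tr}P$. If $r'\le1$, then $A$ is $(1,1)$-thin. Otherwise put $\rho=P/r'$, and let $\mathsf S$ denote von Neumann entropy. The eigenvalues of $\rho$ are at most $1/r'$, so $\mathsf S(\rho)\ge\log r'$.

Strong subadditivity (Lieb and Ruskai, 1973) says that conditioning on more tensor factors cannot increase conditional entropy. With the chain rule, it gives

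$$\mathsf S(\rho)\ge\sum_{l=1}^t\big(\mathsf S(\rho)-\mathsf S(\operatorname{Tr}_l\rho)\big),$$

where $\operatorname{Tr}_l$ is the partial trace over factor $l$. Hence some $l$ has $\mathsf S(\operatorname{Tr}_l\rho)\ge(1-1/t)\log r'$.

Note that $\operatorname{Tr}_lP=\sum_j(A^j)^{\mathrm T}A^j$. Call an eigenvalue of this matrix *light* if it is at most $4r^{1/t}$. Let $\theta$ be the fraction of the trace carried by light eigenvalues. There are at most $r'/(4r^{1/t})$ other eigenvalues. So if $\theta<1$, then

$$(1-1/t)\log r'\le\log2+\theta t\log D+\log\frac{r'}{4r^{1/t}}.$$

In all cases, therefore, $\theta\ge1/(t\log_2D)$.

Sort the light eigenvalues into the intervals $[0,1]$ (for $\tau=1$) and $(\tau/2,\tau]$ (for $\tau=2,4,\dots$). Since $\|\operatorname{Tr}_lP\|\le D$, only the stated values of $\tau$ occur. Let $\Pi_\tau$ be the corresponding spectral projections, which act on the factors other than $l$.

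Each $A(I\otimes\Pi_\tau)$ is $r$-small and $(l,\tau)$-thin. For the second condition with $\tau>1$, use $\|A^j\Pi_\tau\|_F^2\le\operatorname{rank}\Pi_\tau\le2r/\tau$.

Removing these pieces leaves an $r$-small map with squared Frobenius norm $(1-\theta)r'$. Initially $r'\le D^t$, so the process ends after $O(\log^2D)$ rounds. ∎

### 4.3 The Spectral Bound

Put $\beta_t(r)=\max_{1\le s\le t}b^{t-s}r^{1-1/s}$, where $s$ is an integer. Define the nonincreasing function

$$\omega(r)=\begin{cases}\min\{1,\ k\beta_2(r)/r,\ k^2b/r\},&t=2,\\ \min\{1,\ k\beta_t(r)/r\},&t\ge3.\end{cases}\tag{3}$$

**Lemma 2.** *If $t\ge2$ and every $A_g$ is $r$-small, then $\|Z\|_{(k)}^2\lesssim b\,r\,\omega(r)$.*

*Proof.* There are three bounds to prove. The first follows from orthogonality: $\mathrm E\|Z\|^2\le\sum_g\|A_g\|_F^2\le br$.

For the other two we use Jensen's inequality in the form

$$\langle w,\mathrm E[Z\mid\mathcal E]\rangle\le\log\frac1{\Pr(\mathcal E)}+\log\mathrm E\,e^{\langle w,Z\rangle},\tag{4}$$

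valid for every vector $w$ and event $\mathcal E$ of positive probability.

*The bound $kb\beta_t(r)$.* We use induction on $t$. At $t=1$ we assume in addition that the block row $[A_1\cdots A_b]$ has norm at most $1$. Then $\langle w,Z\rangle$ is a sum of independent centered terms, the $j$th bounded by $\sqrt b\max_g|(A_g^{\mathrm T}w)_j|$. Hoeffding's lemma gives $\mathrm Ee^{\langle w,Z\rangle}\le e^{b\|w\|^2/2}$. By (4),

$$\|\mathrm E[Z\mid\mathcal E]\|^2\le2b\log(1/\Pr(\mathcal E)).$$

Averaging over the values of $M$ gives $O(kb)$.

Now let $t\ge2$. We may assume $r\le D^t$. Split each $A_g$ by Lemma 1, and collect pieces of the same type, adding zero pieces where necessary. By the triangle inequality, we may assume that all $A_g$ are $(l,\tau)$-thin for the same $l$ and $\tau$. Take $l=1$.

Fix the values in $R_1$. Then $Z=\sum_gA'_g\Psi'_g$, where $\Psi_g'$ has $t-1$ factors and

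$$A'_g=\sum_{j\in R_1}\xi_j(g)A_g^j.$$

We bound these maps by the matrix Bernstein inequality (Tropp, 2012). For independent centered $d_1\times d_2$ matrices $Y_j$ with $\|Y_j\|\le a$, it states

$$\Pr\Big(\Big\|\sum Y_j\Big\|\ge y\Big)\le(d_1+d_2)\exp\frac{-y^2}{2v+2ay/3},$$

where $v$ bounds the norms of both $\sum\mathrm EY_jY_j^{\mathrm T}$ and $\sum\mathrm EY_j^{\mathrm T}Y_j$.

First let $Y_j$ be the block row $[\xi_j(g)A_g^j]_g$. Only one block is nonzero, so $a=\sqrt b$ will do. Also

$$\sum_j\mathrm EY_jY_j^{\mathrm T}\preceq\sum_gA_gA_g^{\mathrm T}\preceq bI,\qquad \sum_j\mathrm EY_j^{\mathrm T}Y_j\preceq\bigoplus_g\sum_j(A_g^j)^{\mathrm T}A_g^j\preceq\tau I.$$

Next, for each $g$, let $Y_j=\xi_j(g)A_g^j$, viewed as a column vector. Now $a^2=2br/\tau$ and $v=r$ will do. Consequently, for some $\alpha\lesssim b+\tau$,

$$\big\|[A'_1\cdots A'_b]\big\|^2\le\alpha,\qquad \|A'_g\|_F^2\le\alpha\cdot8r/\tau\quad\text{for all }g,$$

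except with probability $1/(b^2D^{t+1})$. The exceptional event contributes at most $1$, because $\sum_g\|A_g'\|_F^2\le b^2Dr$ always.

Since $8r/\tau\ge1$, the induction hypothesis applies to $A'_g/\sqrt\alpha$. It gives

$$\|Z\|_{(k)}^2\lesssim kb\,(b+\tau)\,\beta_{t-1}(8r/\tau).$$

Clearly $b\,\beta_{t-1}(8r/\tau)\le8\beta_t(r)$. For $s\le t-1$, the bound $\tau\le8r^{1/(s+1)}$ gives

$$\tau\,b^{t-1-s}(8r/\tau)^{1-1/s}\le8\,b^{t-1-s}r^{1-1/s}\tau^{1/s}\le64\,b^{t-(s+1)}r^{1-1/(s+1)}\le64\beta_t(r).$$

This completes the induction.

*The bound $k^2b^2$ for $t=2$.* Let $\|w\|=1$, and view $W_g=A_g^{\mathrm T}w$ as an $R_1\times R_2$ matrix, so that $\|W_g\|_F\le1$. Condition on the groups of all documents. Then

$$\langle w,Z\rangle=b\sum_{j,j'}W_{jj'}\,\sigma(X_j)\sigma(X_{j'}),$$

where $W_{jj'}=(W_g)_{jj'}$ if both documents are in group $g$, and $W_{jj'}=0$ if their groups differ. After reordering, $W$ is block diagonal, so $\|W\|\le1$.

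By Hoeffding's lemma, replacing the signs by standard Gaussians, one side at a time, can only increase an exponential moment. In terms of the singular values $s_a$ of $W$,

$$\mathrm E\big[e^{\langle w,Z\rangle/2b}\mid\text{groups}\big]\le\prod_a(1-s_a^2/4)^{-1/2}\le e^{\|W\|_F^2/4}.$$

Moreover $\|W\|_F^2\le\sum_{j\in R_1}\|\text{row }j\text{ of }W_{g(X_j)}\|^2$. This is a sum of independent variables in $[0,1]$ with total mean at most $1$. Hence $\mathrm Ee^{\langle w,Z\rangle/2b}\le\exp(e^{1/4}-1)<2$.

By (4), $\|\mathrm E[Z\mid\mathcal E]\|\le2b\log(2/\Pr(\mathcal E))$. The values of $M$ with probability below $2^{-k}e^{-y}$ have total probability at most $e^{-y}$. Squaring and averaging therefore gives $O(k^2b^2)$. ∎

For a positive semidefinite matrix $P$, let $[P]_r$ be the sum of its $r$ largest eigenvalues.

**Lemma 3.** *Let $t\ge2$ and $s_j\ge0$. If $[A_g^{\mathrm T}A_g]_r\le\sum_{j\le r}s_j$ for all $g$ and all $r\le\dim H$, then*

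$$\|Z\|_{(k)}^2\lesssim b\sum_{j\le\dim H}s_j\,\omega(j).$$

*Proof.* For each power of two $r$, take the part of $A_g$ belonging to its singular values numbered $r,\dots,2r-1$. This part has rank at most $r$ and squared norm at most $r^{-1}\sum_{j\le r}s_j$. By Lemma 2, these parts together have squared seminorm

$$\lesssim b\,\omega(r)\sum_{j\le r}s_j\le b\sum_js_j\omega(j).$$

There are $O(\log D)$ values of $r$, so the triangle inequality finishes the proof. ∎

## 5 Extension to Several Columns

Let attribute $i$ have $b_i$ groups, and give probability zero to any leftover values. A *block* is a tuple of groups $\mathbf g=(g_1,\dots,g_m)$. There are $B=\prod_ib_i$ blocks. Let $U$ be the uniform table on the grouped values. For $z\in[-1,1]^B$, define

$$p_z(x_1,\dots,x_m)=U(x_1,\dots,x_m)\Big(1+z_{(g(x_1),\dots,g(x_m))}\prod_i\sigma(x_i)\Big).$$

All these tables have the same margins as $U$.

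Fix any sketches of $k_1,\dots,k_m$ bits and any decision rule. Let $F(z)$ be the probability of rejection under $p_z$; it is a polynomial in $z$. Let $\omega_i$ be (3) with $b=b_i$ and $k=k_i$.

**Proposition.** *For $t\ge2$, $z\in[-\frac12,\frac12]^B$ and $\kappa\in[-1,1]^B$,*

$$\Big|\sum_{\mathbf g}\kappa_{\mathbf g}\frac{\partial^tF}{\partial z_{\mathbf g}^t}(z)\Big|^2\lesssim\frac1{B^{t-1}}\sum_{j=1}^{D^t}\prod_{i=1}^m\omega_i(j).\tag{5}$$

*Proof.* By averaging, we may fix the random bits. Let $f$ be the indicator of rejection.

*Making the columns independent.* We have $p_z=\frac12p_{2z}+\frac12U$. So we may generate each document as follows. With probability $1/2$ it is *frozen* and drawn from $p_{2z}$. Otherwise it joins one of $R_1,\dots,R_t$ at random and is drawn from $U$.

The probability of each document is affine in $z$. Differentiating $t$ times thus gives a sum over ordered tuples of $t$ distinct documents. In each term those documents are drawn from $U$ and weighted by their signs and by the indicator of block $\mathbf g$. The others are drawn from $p_z$. A given tuple lies in $R_1\times\dots\times R_t$ with probability $(2t)^{-t}$. Therefore

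$$\frac{\partial^tF}{\partial z_{\mathbf g}^t}=(2t)^tB^{-t/2}\ \mathrm E\Big[f\sum_{e\in R_1\times\dots\times R_t}\prod_i\Psi_{i,g_i}(e)\Big],$$

where $\Psi_{i,g}$ is the tensor of Section 4.1 for column $i$.

Condition on the sets $R_l$ and on the frozen documents. If some $R_l$ is empty, the sum vanishes. Otherwise the remaining parts of the columns are independent and uniform, and $f$ depends on them only through the sketches $M_i$. We may therefore replace $\Psi_{i,g}$ by $\psi_{i,g}=\mathrm E[\Psi_{i,g}\mid M_i]$. By Cauchy–Schwarz, it suffices to prove

$$\mathrm ET^2\lesssim\sum_{j\le\dim H}\prod_ib_i\omega_i(j),\qquad T=\sum_{\mathbf g}\kappa_{\mathbf g}\sum_e\prod_i\psi_{i,g_i}(e).\tag{6}$$

*Adding one column at a time.* Write $\circ$ for the entrywise product. Define random vectors in $H$ by

$$v^{(1)}_{g_2,\dots,g_m}=\sum_{g_1}\kappa_{\mathbf g}\psi_{1,g_1},\qquad v^{(i)}_{g_{i+1},\dots,g_m}=\sum_{g_i}v^{(i-1)}_{g_i,\dots,g_m}\circ\psi_{i,g_i}.$$

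Then $T$ is the sum of the entries of $v^{(m)}$. We claim that, for every choice of subscripts and every $r$, the matrix $\Gamma=\mathrm E\,v^{(i)}v^{(i)\mathrm T}$ satisfies

$$[\Gamma]_r\lesssim\sum_{j\le r}\prod_{l\le i}b_l\omega_l(j).\tag{7}$$

To prove this we bound $\mathrm E\,v^{(i)\mathrm T}Pv^{(i)}$ for every orthogonal projection $P$ of rank $r$. For $i=1$, apply Lemma 3 with $A_{g_1}=\kappa_{\mathbf g}P$.

For $i>1$, suppress the subscripts $g_{i+1},\dots,g_m$. Let $A_g$ send $h\in H$ to the random vector $P^{1/2}(v_g^{(i-1)}\circ h)$. We regard this vector as a point of the Euclidean space of $H$-valued functions of $M_1,\dots,M_{i-1}$, with the $L^2$ norm. Since column $i$ is independent of those sketches,

$$\mathrm E\,v^{(i)\mathrm T}Pv^{(i)}=\mathrm E\Big\|\sum_gA_g\psi_{i,g}\Big\|^2,\qquad A_g^{\mathrm T}A_g=P\circ\Gamma_g,\tag{8}$$

where $\Gamma_g$ is the second moment matrix of $v_g^{(i-1)}$.

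For positive semidefinite matrices, $[P\circ\Gamma]_{r'}$ is at most the sum of the first $r'$ products of their eigenvalues, both taken in decreasing order (Horn and Johnson, 1991, Section 5.5). So $[P\circ\Gamma_g]_{r'}\le[\Gamma_g]_{\min(r,r')}$. Lemma 3, with $s_j=0$ for $j>r$, now gives (7) by induction.

Finally, (8) holds for every positive semidefinite $P$. Take $i=m$ and let $P$ be the all-ones matrix. The left side is $\mathrm ET^2$, and $P\circ\Gamma_g=\Gamma_g$. Lemma 3 and (7) give (6). ∎

## 6 How Many Bits Are Necessary?

### 6.1 Proof of Theorem 1(b)

Use groups of size two, so that $b_i=\lfloor q_i/2\rfloor$ and $B\ge Q/3^m$. Let the $\zeta_{\mathbf g}$ be independent and uniform on $[-1,1]$.

The table $p_{\theta\zeta}$ is at distance $\frac\theta2B^{-1}\sum|\zeta_{\mathbf g}|$ from $U$. If $B^{-1}\sum|\zeta_{\mathbf g}|<1/40$, then at least half of the $|\zeta_{\mathbf g}|$ are below $1/20$. By Markov's inequality this has probability at most $0.1$. With $\theta_0=80\varepsilon\le1/2$, an $\varepsilon$-test must therefore satisfy

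$$\mathrm EF(\theta_0\zeta)-F(0)\ge0.9\cdot\tfrac23-\tfrac13>\tfrac14.$$

Integration by parts in each coordinate gives

$$\frac{d}{d\theta}\mathrm EF(\theta\zeta)=\theta\ \mathrm E\sum_{\mathbf g}\frac{1-\zeta_{\mathbf g}^2}2\,\frac{\partial^2F}{\partial z_{\mathbf g}^2}(\theta\zeta).$$

Apply (5) with $t=2$ and integrate from $0$ to $\theta_0$. We obtain

$$\frac Q{\varepsilon^4}\lesssim\sum_{j\le D^2}\prod_i\omega_i(j).$$

It remains to show that $j\prod_i\omega_i(j)\le\Lambda$ for all $j$, since the sum is then $O(\Lambda\log D)$.

We have $\omega_i(j)\le\lambda_i(\sqrt j)$. Let $n_0=k_aq_a$ be the smallest of the numbers $k_iq_i$. If $\sqrt j\le n_0$, the claim is immediate from (1). Otherwise use the last term of (3):

$$j\,\omega_a(j)\le k_a^2q_a\le n_0^2\lambda_a(n_0).$$

For $i\ne a$ we have $\omega_i(j)\le\lambda_i(n_0)$. So the product is at most $G(n_0)\le\Lambda$. ∎

### 6.2 Proof of the Corollary

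Let all $k_i=k$. We must find when $\Lambda\ge Q/\varepsilon^4$.

If all $q_i=q$, then $G(n)\le n^2\lambda_1(n)^2\le\max(k^2,kq)$, while $G(k)=k^2$. Since $q^{m-1}/\varepsilon^4\ge q^{m/2}/\varepsilon^2$, the condition is $k\ge q^{m/2}/\varepsilon^2$.

Now let $m=2$ and $q_1\ge q_2$. If $k\ge q_1$, then $\Lambda=k^2$.

Suppose $k<q_1$, and put $n_1=\sqrt{kq_1}$. For $n\le n_1$ we have $\lambda_1=1$, and

$$G(n)=\min\{n^2,\max(kn,kq_2)\}$$

is nondecreasing. On $[n_1,q_1]$ the function $G$ is nonincreasing, and after that it is constant. So the maximum is at $n=\min(n_1,kq_2)$. Since $kq_2<Q/\varepsilon^4$ and $n\ge k$, the condition becomes $kn\ge Q/\varepsilon^4$.

In both cases the condition reads

$$\min\big\{k^2q_2,\ \max(k^2,\ k^{3/2}q_1^{1/2})\big\}\ge q_1q_2/\varepsilon^4.$$

Solving for $k$ gives (2). ∎

## 7 Estimating Summary Statistics

This section proves Theorem 2. Constants may now depend on $\varphi$ and $\varepsilon$.

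### 7.1 Low Degree: Sampling over Documents

Let $\varphi$ be a polynomial of degree $d$. Each attribute stores its values on the first $n$ documents. It suffices to estimate $\sum_cp_c^0u_c^s$ for $2\le s\le d$, since this sum equals $1$ for $s=0,1$.

Discard the cells with $p^0_c<\eta/Q$. This changes the sum by at most $2^s\eta$. Over all sets of $s$ sampled documents, average the quantity that equals $(p_c^0)^{1-s}$ if they all lie in one retained cell $c$, and $0$ otherwise. The average is unbiased for the retained sum.

Group pairs of such sets by the size $a$ of their overlap. Since $p_c\le2p^0_c$, the variance is at most

$$C\sum_{a=1}^sn^{-a}\sum_{c\text{ retained}}\frac{p_c^{2s-a}}{(p_c^0)^{2s-2}}\le C\sum_{a=1}^sn^{-a}(Q/\eta)^{a-1}.$$

With $\eta$ a small constant, $n=CQ^{1-1/d}$ suffices. The sketches have $\lesssim q^{m-m/d}$ bits.

### 7.2 High Degree: Sampling over Postings

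The following method works for every continuous $\varphi$. Let $\eta$ be a small constant and $K=q^{m-1}/\eta^4$.

One trial takes an *anchor* document, with cell $c=(x_1,\dots,x_m)$, and a fresh pool. Attribute $i$ gives up if $p_i(x_i)<\eta/q$. Otherwise it stores $x_i$ and the postings of $x_i$ among the first $N_i=\lceil K/p_i(x_i)\rceil$ pool documents. This is a Li–Church sketch of one value. It has at most $K+1$ entries in expectation and uses $O(q^m)$ documents.

Let $n=\min_iN_i$. Let $a$ count the documents among the first $n$ that appear in all $m$ lists, and put $\hat u=a/(np^0_c)$. Put $\hat u=0$ if any attribute gave up.

For each $i$, the events $p_i(x_i)<\eta/q$ and $p_c<\eta\,p_i(x_i)/q^{m-1}$ each have probability at most $\eta$. Outside them, $a$ is binomial with mean $np_c\ge\eta^{-3}$. By Chebyshev's inequality,

$$\Pr\big(|\hat u-u_c|>\eta u_c\big)\le(2m+1)\eta.$$

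For a small constant $\delta$, put

$$\phi(u)=\frac{\varphi(\min(u,2))-\varphi(0)}{\max(u,\delta)}.$$

The anchor has distribution $p_c=p_c^0u_c$. Hence $\varphi(0)+\mathrm E\,\phi(u_c)$ differs from $\Phi(p)$ by at most $\max_{u\le\delta}|\varphi(u)-\varphi(0)|$.

The function $\phi$ is bounded and uniformly continuous. Choose $\delta$ and then $\eta$ small enough. Averaging $\varphi(0)+\phi(\hat u)$ over a constant number of trials then estimates $\Phi$ within $\varepsilon$ with probability $0.9$. After truncation as in Section 3.3, each sketch has $\lesssim q^{m-1}$ bits.

### 7.3 No Sketch Does Better

We may assume that $q$ is large. Put $t=\min(d,m)$, and use groups of size three, so that $b=\lfloor q/3\rfloor$ and $B=b^m$. For $z\in[-\frac12,\frac12]^B$, the lifts of $p_z$ are at most $3/2$, and

$$\Phi(p_z)=\frac1B\sum_{\mathbf g}\tilde\varphi(z_{\mathbf g}),\qquad \tilde\varphi(y)=\mathrm E\,\varphi(1+y\sigma_1\cdots\sigma_m),$$

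where the $\sigma_i$ are independent signs.

Since $\varphi$ is analytic of degree at least $t$, we have $\varphi^{(s)}(1)\ne0$ for some $s\ge t$. Also $\mathrm E\sigma^s=(1+2(-\frac12)^s)/3>0$ for $s\ge2$. Thus $\tilde\varphi^{(s)}(0)\ne0$, and $\tilde\varphi^{(t)}$ is not identically zero near $0$.

Choose a smooth $h$, supported inside $(-\frac12,\frac12)$, with

$$|h|\le\tfrac12,\qquad|h^{(t)}|\le\tfrac12,\qquad\Delta:=\int h\,\tilde\varphi^{(t)}>0.$$

For $\theta\in[0,1]$, draw the $z_{\mathbf g}$ independently from the density $\nu_\theta=1+(-1)^t\theta h^{(t)}$ on $[-\frac12,\frac12]$. The means of $\Phi(p_z)$ at $\theta=0$ and $\theta=1$ differ by $\Delta$, and its variance is $O(1/B)$. If $\varepsilon<\Delta/4$, thresholding an estimate at the midpoint gives a rule with $\mathrm E_1F-\mathrm E_0F\ge1/4$.

Integrating by parts $t$ times,

$$\frac d{d\theta}\mathrm E_\theta F=\mathrm E_\theta\sum_{\mathbf g}\frac{h(z_{\mathbf g})}{\nu_\theta(z_{\mathbf g})}\,\frac{\partial^tF}{\partial z_{\mathbf g}^t}(z).$$

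The weights lie in $[-1,1]$, so (5) gives $B^{t-1}\lesssim\sum_{j\le D^t}\omega(j)^m$.

Put $K_s=(kb^{t-s})^s$. For $s\le t\le m$ we have $\min\{1,(K_s/j)^{1/s}\}^m\le K_s/j$. Therefore

$$B^{t-1}\lesssim\max_{1\le s\le t}K_s.$$

Write $k=\gamma b^\mu$ with $\mu=m-m/t$. Then

$$K_s=\gamma^s\,B^{t-1}\,b^{-(t-s)(\mu-s)}.$$

Since $\mu\ge t-1$, we have $(t-s)(\mu-s)\ge0$ for every integer $s\le t$. So either $\gamma>1$, or $\max_sK_s\le\gamma B^{t-1}$. In both cases $\gamma\gtrsim1$, that is, $k\gtrsim q^{m-m/t}$. Together with Sections 7.1 and 7.2, this proves Theorem 2. ∎

### 7.4 When Does Document Sampling Fall Short?

The construction of $\nu_0$ and $\nu_1$ works for every fixed $t$ with $2\le t\le d$. The two densities have the same moments below order $t$. A sample in which no block contains $t$ documents therefore has the same probability under both mixtures.

Blocks are uniform under every $p_z$. In a sample of $n$ documents, some block contains $t$ of them with probability at most $n^t/B^{t-1}$. So for small enough fixed $\varepsilon$, every estimator based on sampled documents needs $\Omega(q^{m-m/t})$ of them.

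If $d>m$, take $t=m+1$. The bound then exceeds the optimal sketch size $q^{m-1}$ by a power of $q$.

## 8 Conclusion

We determined, up to polylogarithmic factors, which sketch sizes suffice to test whether a fixed number of categorical attributes are associated. When the attributes have equally many values and equal budgets, sampling documents is already optimal. For unbalanced tables, storing repeats for one attribute and postings for another can be polynomially better. For analytic summary statistics on tables with bounded lift and equally many values per attribute, postings win exactly when the degree exceeds the number of attributes.

In all these cases, some form of sampling comes within polylogarithmic factors of every possible sketch. The lower bounds follow from the single inequality (5).

Our bounds lose powers of $\log D$ and treat $m$ as fixed. The sketches of Theorem 1 are tuned to the numbers of values and the budgets of the attributes in the query. We have not determined how Theorem 2 depends on $\varepsilon$, or how it changes with unequal numbers of values or unbounded lifts.

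## References

N. Alon, Y. Matias, and M. Szegedy. 1999. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1).

A. Andoni, T. Malkin, and N. Shekel Nosatzki. 2019. Two party distribution testing: Communication and security. In *ICALP*. arXiv:1811.04065.

M. Berta, D. Sutter, and M. Walter. 2023. Quantum Brascamp–Lieb dualities. *Communications in Mathematical Physics*, 401.

I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. 2019. Collision-based testers are optimal for uniformity and closeness. *Chicago Journal of Theoretical Computer Science*.

O. Goldreich. 2016. The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC TR16-015.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

R. A. Horn and C. R. Johnson. 1991. *Topics in Matrix Analysis*. Cambridge University Press.

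P. Indyk and A. McGregor. 2008. Declaring independence via the sketching of sketches. In *SODA*.

L. A. Levin. 1987. One way functions and pseudorandom generators. *Combinatorica*, 7(4).

P. Li and K. W. Church. 2005. Using sketches to estimate two-way and multi-way associations. Microsoft Research Technical Report TR-2005-115.

E. H. Lieb and M. B. Ruskai. 1973. Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics*, 14(12).

R. Pagh, M. Stöckel, and D. P. Woodruff. 2014. Is min-wise hashing optimal for summarizing set intersection? In *PODS*.

L. Paninski. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10).

R. Raz and A. Tal. 2019. Oracle separation of BQP and PH. In *STOC*.

A. Santos, F. Korn, and J. Freire. 2024. Efficiently estimating mutual information between attributes across tables. arXiv:2403.15553.

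J. A. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

P. Valiant. 2011. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6).
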